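\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Iin}{\I_{\mathrm{in}}}
\newcommand{\Iout}{\I_{\mathrm{out}}}
\newcommand{\cin}{c_{\mathrm{in}}}
\newcommand{\cout}{c_{\mathrm{out}}}
\newcommand{\piin}{\pi^{\mathrm{in}}}
\newcommand{\piout}{\pi^{\mathrm{out}}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\act}{\mathcal{A}}
\newcommand{\price}{\Delta}
\newcommand{\eps}{\epsilon}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\cost}{\textsf{cost}}
\newcommand{\opt}{\textsf{Opt}}
\newcommand{\shadow}{\textsf{ShadowProbing}}
\newcommand{\desc}{\mathrm{Desc}}
\newcommand{\kl}{\mathrm{kl}}
\DeclareMathOperator{\E}{\mathbf{E}}

\newtheorem{theorem}{Theorem}
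\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}

\title{The Price of Order in Submodular Stochastic Probing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{Stochastic Probing with Prices (SPP)} we pay to learn whether elements are active, must keep every active element we probe, and obey an inner and an outer constraint. Algorithms for the problem are built from contention resolution schemes (CRSs). We ask how much an ordinary, offline CRS is worth to an algorithm that does not control the order of the $n$ elements. If both constraints have monotone offline CRSs with constant parameters, the worst-case loss is $\Theta(1)$ when the algorithm picks the order, $\Theta(\log n/\log\log n)$ when the order is random, and $\Theta(\log n)$ when it is adversarial. The upper bounds are information-theoretic bi-criteria guarantees for every non-negative submodular utility. The lower bounds need no prices and no outer constraint, and hold even if the offline scheme retains each element with probability $1-\delta$. The same bounds give the largest possible gaps between offline contention resolution and its random-order and online variants.
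\end{abstract}

\section{Introduction}

Anyone who has furnished a room knows to buy the sofa before the cushions. No single cushion rules out much, but a few dozen of them can rule out every sofa in town.\footnote{We make no claim that the room needs a few dozen cushions.} A shopper who must answer offers as they come cannot follow this advice. In this paper we measure what that costs, in the \emph{Stochastic Probing with Prices (SPP)} model of Chugg and Maehara~\cite{CM}, when the constraints are ones that would cause little trouble with all the offers on the table.

\subsection{Problem Formulation}

We are given a set $\N$ of $n$ elements and two downward-closed families $\Iin,\Iout\subset 2^\N$. The random set $\act$ of \emph{active} elements contains each $e$ independently with known probability $p_e>0$. \emph{Probing} $e$ costs $\price_e\geq0$ and reveals whether $e\in\act$. If $P$ is the set of elements probed so far, the current \emph{solution} is $S=P\cap\act$, and a new element $e$ may be probed only if $P+e\in\Iout$ and $S+e\in\Iin$. The \emph{profit} of a strategy is $\E[f(S)-\cost(P)]$, where $\cost(P)=\sum_{e\in P}\price_e$ and $f$ is a non-negative submodular function with $f(\emptyset)=0$. With all prices zero, this is \emph{Stochastic Probing (SP)}. Throughout, $r\geq16$ is an upper bound on the size of the sets in $\Iin$.

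We study the three settings of~\cite{CM}. In the \emph{offline} setting the strategy chooses what to probe next. In the two \emph{online} settings the elements arrive one at a time, and each must be probed on arrival or never. In the \emph{random-order} setting the arrival order is uniformly random. In the \emph{adversarial} setting each arrival is chosen by an adversary who sees the whole past, but neither the strategy's future coins nor the status of unprobed elements. The benchmark is always an optimal offline strategy, whose set of probes we call $\opt$.

\subsection{Stochastic Probing and Contention Resolution}

A contention resolution scheme (CRS)~\cite{CVZ} receives a random set drawn from a fractional solution, and discards elements until the set is feasible. Roughly, a $(b,c)$ scheme retains each element with probability $c$ once the fractional solution has been scaled by $b$. An \emph{offline} scheme sees the whole random set before deciding. For the outer constraint this is harmless, since the algorithm draws that set itself. For the inner constraint the random set depends on $\act$.

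Algorithms for SP have therefore asked more of the inner scheme. Gupta and Nagarajan~\cite{GN}, who introduced SP, assume that it is \emph{ordered}, and work in the offline setting. Feldman, Svensson and Zenklusen~\cite{FSZ} introduced \emph{online} schemes for the adversarial setting, and Adamczyk and W\l{}odarczyk~\cite{AW} introduced \emph{random-order} schemes. For matroids, matchings and knapsacks, all of these exist with constant parameters. The separations between them that we know of are by constant factors; for matroids, for example, the best $c$ at $b=1$ is $1-1/\eu$ offline and $1/2$ in a fixed order~\cite{CVZ,LS}.

Chugg and Maehara proposed dropping the extra assumptions. Theorem~2 of~\cite{CM} states a constant bi-criteria guarantee for adversarial SPP given any two CRSs, offline ones included, and the authors note with surprise that their methods gain nothing from a friendlier order. However, their Offline-Rounding procedure applies the inner scheme to the set of \emph{candidate probes}, whereas the scheme's guarantee concerns the \emph{active} candidates. This leaves the question that we answer: what does an offline CRS guarantee in each of the three settings?

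\subsection{Downward-Closed Prophet Inequalities}
\label{sec:prophet}

The closest earlier work concerns modular objectives and a single downward-closed constraint about which nothing is assumed. Following Rubinstein~\cite{Rub} and Rubinstein and Singla~\cite{RS}, Zhang~\cite{Zhang} showed that the optimal loss against a prophet is $\Theta(\log n/\log\log n)$ in free order, $\Theta(\log n)$ in random order, and $\Theta(\log^2n/\log\log n)$ in adversarial order. To our knowledge these were also the best guarantees for constraints known only to have a good offline CRS.

Our guarantees for such constraints are stronger in all three settings. In particular, the tight instances of~\cite{Zhang} cannot have a constant CRS, so they do not answer our question. We do borrow from these papers, as described in Section~\ref{sec:techniques}.

\subsection{Our Results}

\begin{definition}[\cite{CM}]
A strategy is an \emph{$(\alpha,\beta)$-approximation} if its profit is at least $\alpha\E[f(\opt\cap\act)]-\beta\E[\cost(\opt)]$.
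\end{definition}

Let $\alpha(b)=1-\eu^{-b}$ if $f$ is monotone, and $\alpha(b)=b\eu^{-b}$ otherwise. For $\eta\in(0,1]$ let $\ell(\eta)=1+\ln(1/\eta)$.

\begin{theorem}
\label{thm:upper}
Suppose $\Iin$ and $\Iout$ have monotone offline $(b,\cin)$ and $(b,\cout)$ CRSs, and let $\gamma=\cin\cout>0$. Then submodular SPP has a $(\kappa\alpha(b),\kappa b)$-approximation, where
\[
\kappa=\Omega\Big(\frac{\gamma}{\ell(\gamma)}\Big),\qquad
\kappa=\Omega\Big(\frac{\gamma}{\ell(\gamma)^2}\cdot\frac{\log\log r}{\log r}\Big),\qquad
\kappa=\Omega\Big(\frac{\gamma}{\ell(\gamma)}\cdot\frac1{\log r}\Big)
\]
in the offline, random-order and adversarial settings respectively. If $f$ is modular, some strategy earns a $\kappa b$ fraction of the optimal profit.
\end{theorem}

The factor $\kappa$ multiplies the cost as well as the utility, so the guarantee is positive on the same instances in all three settings. The theorem asserts that these strategies exist; we do not claim that they run in polynomial time. Our second result shows that, however much time is allowed, the dependence on $r$ cannot be improved, even when the offline scheme is nearly perfect.

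\begin{theorem}
\label{thm:lower}
Fix $\delta\in(0,1/2]$. For every integer $K\geq2$ and each online setting, there is an instance with modular $f$, zero prices and $\Iout=2^\N$ such that
\begin{enumerate}
\item $\Iin$ has a polynomial-time, monotone, offline $(1,1-\delta)$ CRS;
\item some offline strategy earns at least $(1-\delta)K$;
\item no online strategy earns more than $1+\delta$, even if it is told the order in advance.
\end{enumerate}
Here $K=\Theta_\delta(\log n)$ in the adversarial setting, and $K=\Theta_\delta(\log n/\log\log n)$ in the random-order setting.
\end{theorem}

The proof of Theorem~2 of~\cite{CM} compares against arbitrary probing strategies, and with that benchmark Theorem~\ref{thm:lower} shows that the statement fails when the inner scheme is merely offline. Our instances say nothing against the case of an online inner scheme, which covers the matroid applications in~\cite{CM}.

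The two theorems can also be read as statements about contention resolution alone.

\begin{corollary}
\label{cor:crs}
Fix $c\in(0,1)$. Every downward-closed family on $n$ elements with an offline $(1,c)$ CRS, monotone or not, has an $\Omega_c(1/\log n)$-selectable scheme for each fixed arrival order, and an $\Omega_c(\log\log n/\log n)$-selectable scheme for a random order. Both bounds are tight.
\end{corollary}

\subsection{Proof Techniques}
\label{sec:techniques}

Our strategies imitate the output $J$ of the offline scheme, one element at a time, by following its conditional probabilities. Online simulation of a target distribution also underlies the stationary schemes of Aminian, Niazadeh and Nuti~\cite{ANN}. In our case exact simulation is impossible, because the conditional probability of $e$ may exceed $p_e$. We charge the shortfall to the relative entropy between $J$ and a product distribution, which is small because $J$ is a large part of $\act$. The order determines which elements pay. If heavy elements come first, they pay only for themselves; this is an instance of the big-decisions-first principle of~\cite{RS}. In random order we assign weight classes to time windows, as in~\cite{RS}, and supermodularity of relative entropy lets each class be wide. This is the source of the $\log\log r$ saving. Finally, we absorb both prices and submodularity into fixed weights, using medians of marginal profits.

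Like those of~\cite{RS,Zhang}, our hard instances have levels of equal total value, and taking many light elements blocks the heavy ones. From~\cite{Zhang} we also take the use of thresholds that are summable over the distance between levels, and of a cutoff that moves in only one direction. The new requirement is a good CRS at \emph{every} fractional point. We meet it by letting each heavy element forbid many disjoint groups of light ones. Someone who knows the heavy elements can break all of their groups cheaply, while someone who does not will complete a group of almost every one.

\section{Preliminaries}

For $\x\in[0,1]^\N$, the random set $R(\x)$ contains each $e$ independently with probability $x_e$. We write $\x\circ\p$ for the coordinatewise product, $x(E)$ for $\sum_{e\in E}x_e$, and $C(\x)$ for $\sum_e\price_ex_e$. The decision to probe $e$ is independent of whether $e$ is active, so every strategy satisfies
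\begin{equation}
\label{eq:probe}
\Pr[e\in S]=p_e\Pr[e\in P].
\end{equation}
We model a random order by independent uniform arrival times in $[0,1]$. A strategy can generate these times itself, by sorting $n$ uniform samples.

\subsection{Modular and Submodular Functions}

For a set function $g$, let $g_E(e)=g(E+e)-g(E)$. The function is \emph{submodular} if $g_E(e)\geq g_{E'}(e)$ whenever $E\subset E'$ and $e\notin E'$, \emph{supermodular} if $-g$ is submodular, and \emph{modular} if it is both. The multilinear extension of $f$ is $F(\y)=\E[f(R(\y))]$.

\subsection{Contention Resolution Schemes}

Let $\P(\I)$ be the convex hull of the indicator vectors of the sets in $\I$, and let
\[
\P=\{\x\in[0,1]^\N:\x\in\P(\Iout),\ \x\circ\p\in\P(\Iin)\}.
\]
These polytopes are downward-closed.

\begin{definition}[\cite{CVZ}]
Let $b,c\in[0,1]$. An \emph{offline $(b,c)$ CRS} for $\I$ assigns to each $\x\in b\P(\I)$ a random map $\pi$ that sends each $E\subset\N$ to a set $\pi(E)\in\I$ contained in $E\cap\mathrm{supp}(\x)$, such that $\Pr[e\in\pi(R(\x))]\geq cx_e$ for all $e$. It is \emph{monotone} if $\Pr[e\in\pi(E)]\geq\Pr[e\in\pi(E')]$ whenever $e\in E\subset E'$.
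\end{definition}

A \emph{$c$-selectable scheme}, for a fixed or a random order, is given $\x\in\P(\I)$ and learns as each element arrives whether it lies in $R(\x)$. It accepts or rejects such elements on arrival, keeps the accepted set in $\I$, and accepts each $e$ with probability at least $cx_e$.

\subsection{A general probing strategy}

Call a random set $J$ \emph{spread} (cf.~\cite{Tal}) if $\Pr[E\subset J]\leq\prod_{e\in E}p_e$ for every $E$. Any random subset of $R(\p)$ is spread. A strategy \emph{follows} $J$ if, whenever it probes $e$ with current solution $S$, some set in the support of $J$ contains $S+e$. Such a strategy is legal provided that always $J\in\Iin$ and $J\subset Q$, for a fixed $Q\in\Iout$. The next procedure uses only the distribution of $J$.

\medskip
\noindent\textbf{$\shadow(J)$ on $Z\subset\N$.} Start with $U=Y=\emptyset$. When an element $e\in Z$ arrives, let $q=\Pr[e\in J\mid J\cap U=Y]$.
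\begin{enumerate}
\item If $q\leq p_e$, probe $e$ with probability $q/p_e$. Add $e$ to $Y$ if it was probed and active.
\item If $q>p_e$, probe $e$. If it is active, add it to $Y$. Otherwise add it to $Y$ with probability $(q-p_e)/(1-p_e)$.
\end{enumerate}
In both cases, add $e$ to $U$.

\begin{observation}
\label{obs:shadow}
Let $Z$ be fixed and the order adversarial. Given the past, $e$ enters $Y$ with probability $q$, and enters the solution with probability $\min\{q,p_e\}$. The procedure follows $J$, and the final set $Y$ is distributed as $J\cap Z$.
\end{observation}
\begin{proof}
The two probabilities are immediate. We always have $S\subset Y$, and $e$ is probed only if $q>0$, so the procedure follows $J$. For each $E$, the quantity $\Pr[J\cap Z=E\mid J\cap U=Y]$ is a martingale along the run. It starts at $\Pr[J\cap Z=E]$ and ends at the indicator of $Y=E$.
\end{proof}

\section{Modular SPP}

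For modular $f$, prices can be absorbed into the weights~\cite[Theorem~1]{CM}. So in this section we have weights $w_e\geq0$ and no prices. The goal is the following theorem.

\begin{theorem}
\label{thm:core}
Let $J$ be a spread random subset of a fixed set $Q$, with $|J|\leq r$. Put $V=\E[w(J)]$ and $W=\sum_{e\in Q}p_ew_e$. Suppose $V\geq\eta W$ for some $\eta\in(0,1]$, and let $\ell=\ell(\eta)$. Then some strategy follows $J$ and has $\E[w(S)]\geq V/\lambda$, where $\lambda=\lambda(\eta,r)$ is $O(\ell)$ offline, $O(\ell^2\log r/\log\log r)$ in random order, and $O(\ell\log r)$ in adversarial order.
\end{theorem}

We keep these hypotheses for the whole section. For $e\in Q$ and $\theta>0$ define
\[
\mu_e=\Pr[e\in J],\quad a_e=(\ell-1)\mu_e+\eta p_e,\quad \nu_e=\frac{\eta p_e}{1+\eta p_e},\quad H_\theta=\{e\in Q:w_e\geq\theta\}.
\]
Then
\begin{equation}
\label{eq:layers}
\int_0^\infty\mu(H_\theta)\,d\theta=V,\qquad \int_0^\infty a(H_\theta)\,d\theta=(\ell-1)V+\eta W\leq\ell V.
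\end{equation}
Let $\kl(q,\nu)=q\ln\frac q\nu+(1-q)\ln\frac{1-q}{1-\nu}$. For $Y\subset U\subset Q$ put
\[
\phi(U,Y)=\ln\frac{\Pr[J\cap U=Y]}{\Pr[R(\nu)\cap U=Y]},\qquad D(U)=\E[\phi(U,J\cap U)].
\]
Thus $D(U)$ is the relative entropy of $J\cap U$ with respect to $R(\nu)\cap U$.

\begin{lemma}
\label{lem:entropy}
The function $D$ is supermodular, and $0\leq D(U)\leq a(U)$ for all $U\subset Q$.
\end{lemma}
\begin{proof}
Relative entropy is non-negative. Since $J$ is spread, $\Pr[J\cap U=Y]\leq\prod_{e\in Y}p_e$, whereas
\[
\Pr[R(\nu)\cap U=Y]=\prod_{e\in Y}\eta p_e\prod_{e\in U}(1+\eta p_e)^{-1}.
\]
Hence $\phi(U,Y)\leq(\ell-1)|Y|+\eta p(U)$, and $D(U)\leq a(U)$.

Supermodularity is standard. Let $e\notin U$ and $q_{e,U}=\Pr[e\in J\mid J\cap U]$. Revealing whether $e\in J$ increases $\phi$ by $\ln(q_{e,U}/\nu_e)$ with probability $q_{e,U}$, and by $\ln((1-q_{e,U})/(1-\nu_e))$ otherwise. Therefore
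\begin{equation}
\label{eq:chain}
D_U(e)=\E[\kl(q_{e,U},\nu_e)].
\end{equation}
If $U\subset U'$ and $e\notin U'$, then $q_{e,U}=\E[q_{e,U'}\mid J\cap U]$. As $\kl$ is convex in its first argument, Jensen's inequality gives $D_U(e)\leq D_{U'}(e)$.
\end{proof}

The next lemma says that relative entropy pays for whatever $\shadow$ fails to collect.

\begin{lemma}
\label{lem:charge}
Run $\shadow(J)$ on a fixed set $Z\subset Q$.
\begin{enumerate}
\item[(a)] If the order is fixed and $U_e$ is the set of elements of $Z$ preceding $e\in Z$, then $21\ell\Pr[e\in S]\geq(\ell+2)\mu_e-D_{U_e}(e)$.
\item[(b)] If the order is adversarial, then $21\ell\E|S|\geq(\ell+2)\mu(Z)-D(Z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $s=\ell+2$, so that $\eta\eu^s=\eu^3$. By concavity of the logarithm,
\[
sq-\kl(q,\nu_e)=q\ln\frac{\nu_e\eu^s}{q}+(1-q)\ln\frac{1-\nu_e}{1-q}\leq\ln(1+\nu_e\eu^s)\leq\eu^3p_e .
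\]
The left side is also at most $sq$. Since $\max\{s,\eu^3\}\leq21\ell$,
\begin{equation}
\label{eq:point}
21\ell\min\{q,p_e\}\geq(\ell+2)q-\kl(q,\nu_e).
\end{equation}

For (a), Observation~\ref{obs:shadow} applied to $U_e$ shows that the value $q$ computed for $e$ is distributed as $q_{e,U_e}$. Take expectations in \eqref{eq:point} and use \eqref{eq:chain}.

For (b), sum \eqref{eq:point} over the run. Given the past, a step increases $|Y|$ by $q$ and $\phi(U,Y)$ by $\kl(q,\nu_e)$ in expectation. The final $Y$ is distributed as $J\cap Z$, so the expected totals are $\mu(Z)$ and $D(Z)$.
\end{proof}

We now take the three settings in turn. We say that the weights have \emph{range} $\Gamma$ if they all lie in $[\theta_0,\Gamma\theta_0]$ for some $\theta_0>0$.

\begin{lemma}
\label{lem:offline}
In the offline setting, some strategy follows $J$ and has $\E[w(S)]\geq V/(21\ell)$.
\end{lemma}
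\begin{proof}
Run $\shadow(J)$ on $Q$ in order of non-increasing weight. Each $H_\theta$ is a prefix of this order, so $\sum_{e\in H_\theta}D_{U_e}(e)=D(H_\theta)\leq a(H_\theta)$. Integrating over $\theta$ and using \eqref{eq:layers} gives $\sum_ew_eD_{U_e}(e)\leq\ell V$. By Lemma~\ref{lem:charge}(a), $21\ell\E[w(S)]\geq2V$.
\end{proof}

\begin{lemma}
\label{lem:adv}
If the weights have range $\Gamma$, then in the adversarial setting some strategy follows $J$ and has $\E[w(S)]\geq V/(21\ell(1+\ln\Gamma))$.
\end{lemma}
\begin{proof}
Let $\psi(\theta)=(\ell+2)\mu(H_\theta)-a(H_\theta)$. By \eqref{eq:layers}, $\int_0^\infty\psi\geq V$. The function $\psi$ is constant on $(0,\theta_0]$ and vanishes above $\Gamma\theta_0$. Hence some $\theta\in[\theta_0,\Gamma\theta_0]$ has $\theta\psi(\theta)\geq V/(1+\ln\Gamma)$. Run $\shadow(J)$ on $H_\theta$. By Lemmas~\ref{lem:entropy} and~\ref{lem:charge}(b), $\E[w(S)]\geq\theta\E|S|\geq\theta\psi(\theta)/(21\ell)$.
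\end{proof}

\begin{lemma}
\label{lem:random}
Suppose the weights have range $\Gamma$, and let $\Lambda\geq2$ be an integer with $\Lambda^\Lambda>\Gamma$. In the random-order setting, some strategy follows $J$ and has $\E[w(S)]\geq V/(63\ell^2\Lambda)$.
\end{lemma}
\begin{proof}
Let $L=1+\lceil\ell(\Lambda+1)\rceil$ and $\rho=1/L$, and note that $\Lambda\leq L\leq3\ell\Lambda$. Put $e$ in class $i$ if $w_e/w_{\max}\in(\Lambda^{-i},\Lambda^{1-i}]$, where $w_{\max}$ is the largest weight. Every class index lies in $\{1,\dots,\Lambda\}$. Let $Z$ consist of the elements of each class $i$ that arrive during $((i-1)\rho,i\rho]$. Each element of $Q$ lies in $Z$ independently with probability $\rho$, and we learn whether it does when it arrives. Run $\shadow(J)$ on $Z$. Conditioning on the arrival times and applying Lemma~\ref{lem:charge}(a),
\begin{equation}
\label{eq:ro}
21\ell\E[w(S)]\geq(\ell+2)\rho V-\int_0^\infty\E\Big[\sum_{e\in Z\cap H_\theta}D_{U_e}(e)\Big]d\theta .
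\end{equation}

Fix $\theta$ and let $Z_\theta=Z\cap H_{\theta/\Lambda}$. Every element of $U_e$ belongs to the class of $e$ or a heavier one. So $U_e\subset Z_\theta-e$ for $e\in Z\cap H_\theta$. Moreover, $Z_\theta-e$ is independent of the event $e\in Z$. Using supermodularity in the first and third steps below, and $0\leq D\leq a$ in the last,
\begin{align*}
\E\Big[\sum_{e\in Z\cap H_\theta}D_{U_e}(e)\Big]
&\leq\E\Big[\sum_{e\in Z\cap H_\theta}D_{Z_\theta-e}(e)\Big]
=\frac\rho{1-\rho}\E\Big[\sum_{e\in H_\theta\setminus Z}D_{Z_\theta}(e)\Big]\\
&\leq\frac\rho{1-\rho}\E\big[D(Z_\theta\cup H_\theta)-D(Z_\theta)\big]\\
&\leq\frac\rho{1-\rho}\big(a(H_\theta)+\rho\,a(H_{\theta/\Lambda})\big).
\end{align*}
By \eqref{eq:layers}, the integral in \eqref{eq:ro} is therefore at most
\[
\rho\ell V\,\frac{1+\rho\Lambda}{1-\rho}=\rho\ell V\Big(1+\frac{\Lambda+1}{L-1}\Big)\leq\rho(\ell+1)V .
\]
Thus $21\ell\E[w(S)]\geq V/L\geq V/(3\ell\Lambda)$.
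\end{proof}

We can now prove Theorem~\ref{thm:core}, by a standard truncation of the weights.

\begin{proof}
Lemma~\ref{lem:offline} handles the offline setting. For the other two, assume $V>0$ and delete from $Q$ all elements with $\mu_e=0$. Let $t>0$ be the expected largest weight in $Q\cap\act$.

Consider the single-choice rule of~\cite{KW}: probe arriving elements of $Q$ with weight at least $t/2$ until one is active. This follows $J$. Let $\beta$ be the probability that some such element is active. Each of them is probed whenever none of the others is active. In any order, the rule therefore earns at least
\[
\beta t/2+(1-\beta)\sum_{e\in Q}p_e\max\{0,w_e-t/2\}\geq t/2 .
\]
So we are done if $V\leq6t$.

Otherwise, call $e\in Q$ \emph{large} if $w_e>2t$. By Markov's inequality, no large element is active with probability at least $1/2$. Considering the outcomes in which exactly one is active gives $t\geq\frac12\sum_{e\text{ large}}p_ew_e$. As $\mu_e\leq p_e$, large elements contribute at most $2t$ to $V$. Elements of weight below $t/r$ contribute at most $t$, since $|J|\leq r$. Delete both kinds from $Q$ and $J$. What remains is spread, has expected weight at least $V/2$, and has range $2r$. Apply Lemma~\ref{lem:adv} or Lemma~\ref{lem:random} with $\eta/2$ in place of $\eta$. We have $\ell(\eta/2)\leq2\ell$, and may take $\Lambda=O(\log r/\log\log r)$.
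\end{proof}

\section{Submodular SPP}

Define $g(E)=f(E)-\sum_{e\in E}\price_e/p_e$. This function is submodular with $g(\emptyset)=0$, though it may be negative. By \eqref{eq:probe}, the profit of any strategy is $\E[g(S)]$. Similarly, $\E[g(R(\x\circ\p))]=F(\x\circ\p)-C(\x)$.

\subsection{Obtaining a fractional solution}

We need the following existence version of~\cite[Theorem~3]{CM}. A short proof is in the Appendix.

\begin{lemma}
\label{lem:frac}
For each $b\in[0,1]$ there is an $\x\in b\P$ with
\[
F(\x\circ\p)-C(\x)\geq\alpha(b)\E[f(\opt\cap\act)]-b\E[\cost(\opt)].
\]
If $f$ is modular, there is an $\x\in b\P$ for which the left side equals $b$ times the optimal profit.
\end{lemma}

\subsection{Obtaining a policy}

Theorem~\ref{thm:core} gives no control over correlations within the solution, so expected marginal profits will not do as weights. We want weights that bound the profit from below in every outcome.

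Fix a linear order on $\N$, unrelated to the arrival order, and let $E_{<e}$ be the set of elements of $E$ that precede $e$. Define $X_e(E)=\max\{0,g_{E_{<e}}(e)\}$. This is non-increasing in $E$ and does not depend on whether $e\in E$. The median of $X_e$ can be far below its mean. The next lemma repairs this by thinning, using the sprinkling argument familiar from threshold phenomena~\cite{BT}.

\begin{lemma}
\label{lem:median}
For every $\y\in[0,1]^\N$ there are an integer $k\geq1$ and weights $\w\geq0$ such that $\z=\y/k$ satisfies
\[
\w\cdot\z\geq\tfrac12\E[g(R(\y))]\qquad\text{and}\qquad\Pr[X_e(R(\z))\geq w_e]\geq\tfrac12\quad\text{for all }e.
\]
\end{lemma}
\begin{proof}
For $k\geq1$ let $w_e^k$ be the largest $t$ with $\Pr[X_e(R(\y/k))\geq t]\geq1/2$, and let $w_e^0=0$. This sequence is bounded and non-decreasing in $k$. The union of $k$ independent copies of $R(\y/k)$ can be coupled to lie inside $R(\y)$. Since $X_e$ is non-increasing,
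\[
\Pr[X_e(R(\y))>w_e^k]\leq\Pr[X_e(R(\y/k))>w_e^k]^k\leq2^{-k}.
\]
Integrating the tail gives
\[
\E[X_e(R(\y))]\leq\sum_{k\geq0}2^{-k}(w_e^{k+1}-w_e^k)=\sum_{k\geq1}2^{-k}w_e^k .
\]
Writing $g(R(\y))$ as a sum of marginals, we get
\[
\E[g(R(\y))]\leq\sum_ey_e\E[X_e(R(\y))]\leq\sum_{k\geq1}k2^{-k}\,\big(\w^k\cdot\y/k\big).
\]
As $\sum_kk2^{-k}=2$, some $k$ has $\w^k\cdot\y/k\geq\frac12\E[g(R(\y))]$. Take $\w=\w^k$.
\end{proof}

Let $\x\in b\P$, and let $k,\w,\z$ be given by Lemma~\ref{lem:median} for $\y=\x\circ\p$. Let $\piout$ and $\piin$ be the two schemes, run with independent coins, at the points $\x/k\in b\P(\Iout)$ and $\z\in b\P(\Iin)$.

\medskip
\noindent\textbf{Shadow-Rounding.} Draw $R=R(\x/k)$ and $Q=\piout(R)$. Let $\act'$ be an independent copy of $\act$, used only to define the random set
\[
J=\{e\in Q\cap\piin(R\cap\act'):X_e(R\cap\act')\geq w_e>0\}.
\]
Given $(R,Q)$, the set $J$ is spread, since $J\subset\act'$. Let $V=\E[w(J)\mid R,Q]$ and $W=\sum_{e\in Q}p_ew_e$. If $V\geq\gamma W/4$, run the strategy of Theorem~\ref{thm:core} with $\eta=\gamma/4$ for the distribution of $J$ given $(R,Q)$. Otherwise probe nothing.

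\medskip
\noindent\textbf{Analysis.} The strategy is legal, because $J\in\Iin$ and $J\subset Q\in\Iout$.

\begin{lemma}
\label{lem:J}
Every $E\subset J$ satisfies $g(E)\geq w(E)$. Moreover, $\E[V]\geq\frac\gamma2\,\w\cdot\z$ and $\E[W]\leq\w\cdot\z$.
\end{lemma}
\begin{proof}
Since $E\subset R\cap\act'$, submodularity gives
\[
g(E)=\sum_{e\in E}g_{E_{<e}}(e)\geq\sum_{e\in E}g_{(R\cap\act')_{<e}}(e)\geq w(E).
\]
Next fix $e$ with $w_ez_e>0$, and condition on $e\in R\cap\act'$, an event of probability $z_e$. The quantities
\[
\Pr[e\in\piout(R)\mid R],\qquad\Pr[e\in\piin(R\cap\act')\mid R,\act'],\qquad\mathbf 1[X_e(R\cap\act')\geq w_e]
\]
are non-negative, non-increasing functions of the remaining independent coordinates of $R$ and $\act'$. Since $R\cap\act'$ is distributed as $R(\z)$, their means are at least $\cout$, $\cin$ and $1/2$. By the Harris--FKG inequality~\cite{Harris}, their product has mean at least $\gamma/2$. So $\Pr[e\in J]\geq\gamma z_e/2$. The bound on $\E[W]$ holds because $Q\subset R$.
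\end{proof}

\subsection{Approximation Guarantees}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Run Shadow-Rounding on the point $\x$ of Lemma~\ref{lem:frac}, and let $\lambda=\lambda(\gamma/4,r)$. In both of its cases, $\E[w(S)\mid R,Q]\geq(V-\gamma W/4)/\lambda$. The solution is always contained in a possible value of $J$. By Lemmas~\ref{lem:J} and~\ref{lem:median}, the profit is
\[
\E[g(S)]\geq\E[w(S)]\geq\frac{\gamma}{4\lambda}\,\w\cdot\z\geq\frac{\gamma}{8\lambda}\big(F(\x\circ\p)-C(\x)\big).
\]
The theorem follows with $\kappa=\gamma/(8\lambda)$, since $\ell(\gamma/4)=O(\ell(\gamma))$.
\end{proof}

\section{Lower Bounds}

\subsection{Obtaining a set system}

Given $\delta$, let $\xi=\delta/4$ and $h=\lceil\xi^{-3}\rceil$. Choose an integer $B\geq h$ so large that
\begin{equation}
\label{eq:B}
h\sum_{d\geq1}(1-\xi)^{B\sqrt d}\leq\xi .
\end{equation}
These constants depend only on $\delta$. The two online settings will differ only in the choice of one more parameter $\eps\leq1/10$, whose reciprocal is an integer. Put
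\[
M=\eps^{-10B},\qquad T=M^{2K},\qquad B_d=B\lceil\sqrt d\,\rceil,\qquad\eps_d=\eps^{\lceil\sqrt d\,\rceil}.
\]
Note that $\eps_d\geq\eps^d$ and $\sum_{d\geq1}\eps_d=\sum_{j\geq1}(2j-1)\eps^j\leq2\eps$.

Take a complete $M$-ary tree with $K$ levels. It has at most $M^K$ nodes. Give a node $u$ at depth $i$ the \emph{mass} $\omega_u=M^{-i}$. Every level has mass $1$, and every antichain has mass at most $1$. Let $\desc_d(u)$ be the set of $M^d$ descendants of $u$ at distance $d\geq1$, for those $d$ where they exist.

At each node $u$ we place $T$ elements, each with $p_e=h/T$ and $w_e=\omega_u/h$. Let $f(S)=w(S)$. Then $\sum_ep_ew_e=K$ and $M^{2K}\leq n\leq M^{3K}$. A set of elements \emph{occupies} a node if it contains an element there. For each $d$, every element at $u$ will own a collection of disjoint $B_d$-subsets of $\desc_d(u)$, called its \emph{groups}. A set $S$ belongs to $\Iin$ if
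\begin{enumerate}
\item it has at most $h$ elements at each node, and
\item no element of $S$ owns a group all of whose nodes are occupied by $S$.
\end{enumerate}
This family is downward-closed. We choose the groups by the following lemma.

\begin{lemma}
\label{lem:groups}
The groups can be chosen so that, for all $u$ and $d$ and every $X\subset\desc_d(u)$ with $|X|\geq\eps_dM^d$, at most $\eps^{2d}T$ of the elements at $u$ own no group contained in $X$.
\end{lemma}
\begin{proof}
Independently for each element at $u$ and each $d$, form $\eps^{-8Bd}$ groups by drawing nodes of $\desc_d(u)$ uniformly without replacement. Since $2B_d\leq2^{B_d}\leq\eps^{-Bd}$, the number of nodes drawn is at most $\eps^{-9Bd}/2\leq\eps_dM^d/2$.

Fix $X$. Whatever was drawn before, the next node lies in $X$ with probability at least $\eps_d/2\geq\eps_d^2$. As $\lceil\sqrt d\,\rceil^2\leq2d$, the next group lies in $X$ with probability at least $\eps_d^{2B_d}\geq\eps^{4Bd}$. So a given element owns no group inside $X$ with probability at most $\exp(-\eps^{-4Bd})\leq\eps^{4d}$.

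Let $j=\eps^{2d}T$, an integer with $j\geq\eps^{2K}M^{2K}\geq4M^K$. The probability that at least $j$ elements at $u$ own no group inside $X$ is at most
\[
\binom Tj\eps^{4dj}\leq(\eu\,\eps^{2d})^j\leq2^{-4M^K}.
\]
There are at most $M^K2^{M^K}$ pairs $(u,X)$, and each determines $d$. A union bound finishes the proof.
\end{proof}

Call $u$ \emph{$d$-closed} if the current solution occupies at least $\eps_dM^d$ nodes of $\desc_d(u)$. Call it \emph{closed} if it is $d$-closed for some $d$, and \emph{open} otherwise. The solution only grows, so Lemma~\ref{lem:groups} yields the following.

\begin{observation}
\label{obs:closed}
A $d$-closed node remains $d$-closed, and at most $\eps^{2d}T$ of its elements can be probed after it becomes so.
\end{observation}

\subsection{Obtaining an offline scheme}

\begin{lemma}
\label{lem:scheme}
$\Iin$ has a polynomial-time, monotone, offline $(1,1-\delta)$ CRS. Moreover, $(1-\delta)\p\in\P(\Iin)$, and some offline strategy earns at least $(1-\delta)K$.
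\end{lemma}
\begin{proof}
Let $\x$ be any point whose coordinates sum to at most $h$ at each node. This includes $\p$ and all of $\P(\Iin)$. \emph{Mark} every node and every element independently with probability $1-\xi$. Given $E$, first discard the elements outside $\mathrm{supp}(\x)$. Then keep an element $e\in E$ at a node $v$ if
\begin{enumerate}
\item[(i)] both $e$ and $v$ are marked;
\item[(ii)] $E$ has fewer than $h$ other marked elements at $v$; and
\item[(iii)] no element of $E$ owns a fully marked group containing $v$.
\end{enumerate}
The kept set $\pi(E)$ has at most $h$ elements at each node. If a kept element owned a fully occupied group, that group would be fully marked by (i), and its occupants would violate (iii). So $\pi(E)\in\Iin$. For fixed marks, enlarging $E$ only makes the conditions harder to meet, so $\pi$ is monotone. The list of all groups has polynomial size, so $\pi$ runs in polynomial time.

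Now let $E=R(\x)$ and condition on $e\in E$. Condition (i) fails with probability at most $2\xi$. The count in (ii) has mean at most $(1-\xi)h$ and variance at most $h$. By Chebyshev's inequality, (ii) fails with probability at most $1/(\xi^2h)\leq\xi$. The ancestor of $v$ at distance $d$ holds at most $h$ elements of $E$ in expectation. Each owns at most one group containing $v$, and that group is fully marked with probability $(1-\xi)^{B_d}$. By \eqref{eq:B}, (iii) fails with probability at most $\xi$. Thus $e$ is kept with probability at least $1-\delta$. Taking $\x=\p$ shows that $(1-\delta)\p\in\P(\Iin)$.

The offline strategy draws the same marks and visits the levels from the root downwards. It probes an element $e$ at $v$ if (i)--(iii) hold with the current solution in place of $E$. These probes are legal, because all occupied nodes are marked and nothing below $v$ is occupied yet. The current solution is a subset of $\act$, so every element of $\pi(\act)$ is probed. The strategy earns at least $\E[w(\pi(\act))]\geq(1-\delta)K$.
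\end{proof}

\subsection{Impossibility Results}

\subsubsection{Proof of Theorem~\ref{thm:lower} in the adversarial setting}

\begin{proof}
Parts 1 and 2 are Lemma~\ref{lem:scheme}. Take $1/\eps=\lceil10h/\delta\rceil$. Then $M$ depends only on $\delta$, so $K=\Theta_\delta(\log n)$. Present the levels from the leaves upwards, and fix any strategy. Let $O$ be the set of nodes occupied at the end, so that $w(S)\leq\omega(O)$. In this order, whether $u$ ends up $d$-closed is settled before any element at $u$ arrives.

First consider the open nodes of $O$. The topmost among them form an antichain, of mass at most $1$. The occupied nodes strictly below an open node $u$ have mass at most $\omega_u\sum_d\eps_d\leq2\eps\omega_u$. Hence the open nodes of $O$ have mass at most $1+2\eps$.

Next, a $d$-closed node $u$ satisfies $\omega_u\leq\omega(O\cap\desc_d(u))/\eps_d$. For fixed $d$ the sets $\desc_d(u)$ are disjoint, so the $d$-closed nodes have total mass at most $\eps^{-d}\omega(O)$. By Observation~\ref{obs:closed}, given that $u$ is $d$-closed, it becomes occupied with probability at most $h\eps^{2d}$. The closed nodes of $O$ therefore have expected mass at most
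\[
\sum_{d\geq1}h\eps^{2d}\eps^{-d}\E[\omega(O)]\leq2h\eps\E[\omega(O)].
\]
Combining the two bounds, $\E[\omega(O)]\leq(1+2\eps)/(1-2h\eps)\leq1+\delta$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower} in the random-order setting}

\begin{proof}
Again only part 3 remains. Take $1/\eps=\lceil10K/\delta\rceil$. Then $\log n=\Theta_\delta(K\log K)$, so $K=\Theta_\delta(\log n/\log\log n)$.

Call the arrival times \emph{regular} if, for every node and every interval $I\subset[0,1]$, at most $(|I|+\eps)T$ of the node's elements arrive in $I$. The Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Massart} says that the empirical distribution function of $T$ independent samples is everywhere within $\zeta$ of the true one, except with probability $2\exp(-2T\zeta^2)$. Take $\zeta=\eps/2$ and recall that $\eps^2T\geq4M^K$. The times are then irregular with probability at most $2M^K\exp(-2M^K)\leq\eps$. Since $w(S)\leq K$ always, this case contributes at most $\eps K$.

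Fix regular times, and a strategy that may depend on them. A probe at a node $v$ earns $p_ew_e=\omega_v/T$ in expectation, given the past. We bound three kinds of probes at $v$, according to the state just before the probe. Every probe is of at least one kind.

\emph{The node $v$ is closed.} By Observation~\ref{obs:closed} there are at most $\eps^2T$ such probes at each node. They earn at most $\eps^2K$ in expectation.

\emph{Some strict ancestor $u$ of $v$ is open.} Since $\eps_dM^d$ is an integer, at most $\eps_dM^d$ nodes of $\desc_d(u)$ receive an element from a probe made while $u$ is open. The elements of $S$ at a node weigh no more than the node's mass. In every outcome, these probes thus earn at most $\sum_u\omega_u\sum_d\eps_d\leq2\eps K$.

\emph{The node $v$ is open and all its strict ancestors are closed.} Closed nodes stay closed, so the times at which $v$ is in this state form an interval $I_v$. At any one time the nodes in this state form an antichain, whence $\sum_v\omega_v|I_v|\leq1$. By regularity, there are at most $(|I_v|+\eps)T$ such probes at $v$. In expectation they earn at most $\E[\sum_v\omega_v(|I_v|+\eps)]\leq1+\eps K$.

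In total the strategy earns at most $1+5\eps K\leq1+\delta$.
\end{proof}

The unequal weights in these instances can be produced by prices alone. Take $f(S)=|S|$ and $\price_e=p_e(1-w_e)$. By \eqref{eq:probe} the profit is again $\E[w(S)]$, so the same gaps in profit appear. Without prices, this $f$ lets us take $k=1$ and unit weights in Shadow-Rounding, and Lemma~\ref{lem:adv} with $\Gamma=1$ gives a guarantee independent of $r$. So for the cardinality objective, it is the prices that make the order matter by more than a constant factor.

\subsubsection{Proof of Corollary~\ref{cor:crs}}

\begin{proof}
Fix $\x\in\P(\I)$ and delete the elements with $x_e=0$. Apply Theorem~\ref{thm:core} with $\p=\x$, $J=\pi(R(\x))$, $\eta=c$ and $r=\max\{n,16\}$. For every $\w\geq0$, it gives an online rule that accepts expected weight at least $(c/\lambda)\,\w\cdot\x$. We now use duality, as in~\cite{CVZ,LS}. There are finitely many deterministic rules, so the achievable vectors of acceptance probabilities form a polytope. If none of its points dominated $(c/\lambda)\x$, a separating hyperplane would give weights $\w\geq0$ contradicting the bound above. Hence a $(c/\lambda)$-selectable scheme exists.

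For tightness, take the instances of Theorem~\ref{thm:lower} with $\delta=\min\{1-c,1/2\}$, and the point $\x=(1-\delta)\p\in\P(\Iin)$. A $c'$-selectable scheme yields a probing strategy as follows. When $e$ arrives, with probability $\delta$ report that $e\notin R(\x)$. Otherwise, if the scheme would accept $e$, probe it and report the result; if not, report an independent coin of bias $p_e$. This strategy earns at least $c'(1-\delta)K$. Therefore $c'\leq(1+\delta)/((1-\delta)K)\leq3/K$.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:frac}}

We follow the continuous arguments of~\cite{CCPV,FNS}. We also use~\cite[Lemma~2.2]{BFNS}: if $f'$ is non-negative and submodular, and a random set $R$ contains each element with probability at most $q$, then $\E[f'(R)]\geq(1-q)f'(\emptyset)$.

Let $x_e^*=\Pr[e\in\opt]$ and $S^*=\opt\cap\act$. By \eqref{eq:probe}, $S^*$ has marginals $\y^*=\x^*\circ\p$. Hence $\x^*\in\P$, and $C(\x^*)=\E[\cost(\opt)]$. For the modular claim, take $\x=b\x^*$.

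In general, put $y_e(t)=1-\exp(-ty_e^*)$. Let $R_t=R(\y(t))$ be independent of $S^*$, and let $\Phi(t)=F(\y(t))$. Then
\[
\Phi'(t)=\sum_ey_e^*(1-y_e(t))\,\partial_eF(\y(t))=\sum_ey_e^*\E[f_{R_t}(e)]\geq\E[f(R_t\cup S^*)]-\Phi(t),
\]
by submodularity. If $f$ is monotone, $\E[f(R_t\cup S^*)]\geq\E[f(S^*)]$. Otherwise, since $y_e(t)\leq1-\eu^{-t}$, the quoted lemma applied to $f'(E)=f(E\cup S^*)$ gives $\E[f(R_t\cup S^*)]\geq\eu^{-t}\E[f(S^*)]$. Integrating $(\eu^t\Phi(t))'$ from $0$ to $b$ yields $\Phi(b)\geq\alpha(b)\E[f(S^*)]$ in both cases.

Finally, let $x_e=y_e(b)/p_e$. Then $F(\x\circ\p)=\Phi(b)$ and $\x\leq b\x^*$. So $\x\in b\P$ and $C(\x)\leq b\E[\cost(\opt)]$. \qed

\end{document}
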